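# Optimal Cut Values with Unbalanced Clusters: A Logarithmic Loss in Size Suffices, and Is Necessary under Gap-ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unbalanced clusters can be sought by minimizing the cut value subject to a lower bound $t$ on the size of both sides. This problem is NP-hard, and the standard approximations lose an unbounded factor in the cut value. We show that the entire loss can be placed on the size instead. On every weighted graph, a deterministic polynomial-time algorithm finds a cut whose value is *at most the optimum* and whose sides both have $\Omega(t/\log 2t)$ nodes. Consequently the problem can be solved exactly at threshold $m$ whenever the optimal value stays constant from $m$ up to $Cm\log 2m$, where $C$ is a large absolute constant. We also prove matching conditional lower bounds, already for bisections of unweighted graphs on $n$ nodes. Under the gap exponential time hypothesis (Gap-ETH), no size loss $o(\log n)$ is achievable in polynomial time. Under ETH, the loss is at least $\log n/(\log\log n)^{O(1)}$.

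## 1 Introduction and Motivation

Objectives such as RatioCut exchange cut value for balance at a fixed rate. Qian, Saligrama and Zhao [1] observed that this can conceal a small cluster lying next to a large one. They proposed to choose the cheapest cut whose sides both exceed a size threshold, and to detect small clusters through the *flat spots* of the resulting curve of cut value against threshold. Their search runs over partitions produced by spectral clustering on a family of degree-modulated graphs. The search over all partitions was formulated in [2], where its NP-hardness is the reason for using that heuristic. We ask how much slack in the size threshold is needed before the optimal cut value can actually be attained.

The standard approximations do not answer this question. They lose a factor $O(\log n)$ in the cut value when sizes are kept exact [3]. For balanced cuts with relaxed sizes they lose $O(\log n)$ [4] or $O(\sqrt{\log n})$ [5]. Nearly optimal values are known under small-set expansion [6], for dense graphs [7] and for planar graphs [8].

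The closest general results that we know of depend on the cut being small. Feige and Mahdian [9] preserve the cut value in time exponential in that value. Lokshtanov, Saurabh and Surianarayanan [10] preserve it in polynomial time, with a size loss polynomial in the value. On the negative side, a recent preprint [11] reports that every constant-factor approximation of uniform sparsest cut is NP-hard, which excludes a constant size loss. We do not use that result.

We show that a logarithmic size loss suffices on every graph, whatever the cut value, and that under Gap-ETH this order is optimal. Section 2 sets up the problem and Section 3 gives the algorithm. Section 4 states the guarantee and the lower bounds. Section 5 discusses consequences and limitations.

## 2 Cut Profiles & Flat Spots

Let $G=(V,E)$ have $n$ nodes and nonnegative integer edge weights $w$, given in binary. Write $\bar S=V\setminus S$, and let $Cut(S)$ be the weight of the edges between $S$ and $\bar S$. The *cut profile* is the nondecreasing function

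$$J(t)=\min\{Cut(S):\ t\le |S|\le n-t\},\qquad 1\le t\le n/2 .$$

Thus $J(1)$ is the minimum cut and $J(n/2)$ is the minimum bisection. The curve studied in [1] is an analogue of $J$ computed from spectral candidates. For $F:V\to\mathbb R$ we use the total variation and its coarea formula,

$$TV(F)=\sum_{uv\in E}w(u,v)\,|F(u)-F(v)|=\int_{\mathbb R}Cut(\{F>r\})\,dr. \tag{1}$$

Logarithms are to base 2.

**Flat Spots:** An interval $[m,t]$ is a *flat spot* if $J(m)=J(t)$. Equivalently, some optimal cut for threshold $m$ has at least $t$ nodes on each side. This is the intended situation in clustering: the threshold excludes outliers, and the data determine where the cut lies.

**Why not shrink an approximate cut?** One might start from a cut of value $O(\log n)J(t)$ and keep a $1/\log n$ fraction of one side. However, subsets of a side need not have cheaper boundaries. On a flat spot there is no room for any error, since every cut with both sides at least $m$ and value at most $J(t)$ is exactly optimal.

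**Two Sources of Loss:** Locating a cut approximately by a metric relaxation costs a logarithmic factor. Removing the last misplaced nodes costs another, because the misplaced set can occur at logarithmically many scales. Our algorithm makes these two costs add. Our lower bound shows that the second is unavoidable, under the stated hypotheses.

## 3 The Algorithm: Main Steps

The input is $G$ together with positive integers $m,t$. Set

$$q=m\lceil\log 2m\rceil,\qquad p=2300\,q,\qquad C_0=3\cdot10^{10},$$

and assume $C_0q\le t\le n/2$. Call a set *sizable* if it and its complement both have at least $m$ nodes.

Steps (1)–(3) work with a fixed budget $c\in\{\frac12,\frac32,\dots\}$. They either return a sizable set with cut value below $c$, or report that $J(t)>c$. They maintain a set $U$ of fewer than $m$ outliers, initially empty. Cuts are produced only by *tests* (Sec. 3.1), and a *thinning* procedure (Sec. 3.2) supplies functions to test.

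**(1) Neighborhood Construction:** Let $M=V\setminus U$. Compute a saddle point $(K^*,\rho^*)$ of

$$\min_K\max_\rho\ \sum_{u,v\in M}K(u,v)\rho(u,v). \tag{2}$$

Here $K$ ranges over matrices with entries in $[0,1/p]$ and row sums 1. The variable $\rho$ ranges over pseudometrics on $V$ with $\rho\le1$ and $\sum_{uv\in E}w(u,v)\rho(u,v)\le c$.

For $v\in V$, let $r(v)$ be the $p$-th smallest of the distances $\rho^*(v,u)$, $u\in M$. Thin the family

$$f_0=r/2,\qquad f_a=\rho^*(a,\cdot)\quad(a\in M)$$

with parameter $s=p$. Then write each row of $K^*$ as a convex combination of at most $n$ uniform distributions on $p$-subsets of $M$. Let $\mathcal L$ be the list of these subsets.

**(2) Fractional Cuts:** For each pair $A,B\in\mathcal L$, look for $x\in[0,1]^V$ and $d:V\times V\to[0,1]$ such that, for all $u,v,v'\in V$,

$$d(u,u)=0,\qquad d(u,v')\le d(u,v)+d(v,v'), \tag{3}$$

$$d(u,v)-d(v,u)=x_u-x_v,\qquad d(u,v)\le\min\{x_u,\,1-x_v\}, \tag{4}$$

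$$\sum_{v\in A}\big(x_u-d(u,v)\big)\le \tfrac q2\,x_u,\qquad \sum_{v\in B}\big(1-x_u-d(v,u)\big)\le \tfrac q2\,(1-x_u), \tag{5}$$

$$\sum_{uv\in E}w(u,v)\big(d(u,v)+d(v,u)\big)\le c-\tfrac12 . \tag{6}$$

The intended solution is $x=\mathbf 1_S$ and $d(u,v)=x_u(1-x_v)$, where $A$ lies almost entirely outside $S$ and $B$ almost entirely inside. If every system is infeasible, report $J(t)>c$.

**(3) Rounding:** Take a feasible solution. Let $\alpha$ and $\beta$ be the $m$-th smallest values of $x$ and of $1-x$ on $V$. The system is preserved by replacing $x$ with $1-x$, transposing $d$ and exchanging $A$ with $B$, so we may arrange that $\alpha\ge\beta$.

Test $x$. Now let $M=\{a\in A:x_a\ge\alpha\}$, and thin the family

$$f_0=\alpha/2,\qquad f_a=\min\{d(a,\cdot),\,\alpha/2\}\quad(a\in M)$$

with parameter $s=q$. At every stage also test $x+F_1$ and $x+F_2$, where $F_1,F_2$ are defined in Sec. 3.2. We will prove that some test in this step must fire.

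**(4) Optimization over $c$:** Run a binary search on the budget and return the cheapest set found.

### 3.1 Tests and Outliers

The outlier set always satisfies

$$|U|<m,\qquad Cut(U)\le c\,|U|/(2m). \tag{7}$$

To *test* a function $F$, examine all its level sets $X=\{F>r\}$. The test *fires* in either of two cases.

(a) $X$ is sizable and $Cut(X)<c$. Then return $X$.

(b) $|X|<m$ and $Cut(X)<c\,|X\setminus U|/(2m)$. Then replace $U$ by $U\cup X$. Return $U$ if $|U|\ge m$, and otherwise restart from Step (1).

In case (b), $U$ strictly grows, and subadditivity of $Cut$ preserves the second inequality in Eq. (7). Since the new $U$ has fewer than $2m$ nodes, a returned $U$ is sizable and has cut value below $c$. There are fewer than $m$ restarts.

### 3.2 Thinning a Family of Functions

We are given $M\subseteq V\setminus U$, a parameter $s$, and functions $f_0$ and $f_a$ ($a\in M$) on $V$. Put

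$$\phi_a=(f_0-f_a)_+,\qquad \tau_a=\phi_a(a),\qquad \tau(Z)=\sum_{a\in Z}\tau_a .$$

For a nonempty set of centers $Z\subseteq M$, let $F_1(v)\le F_2(v)$ be the two smallest of the values $f_i(v)$, $i\in Z\cup\{0\}$. The *margin* and the *cell* of $a\in Z$ are

$$g_a=\Big(\min_{i\in Z\cup\{0\},\,i\ne a}f_i-f_a\Big)_+,\qquad C_a=\{v\in M:g_a(v)>0\}.$$

Start with $Z=\{a\in M:\tau_a>0\}$. While $\tau(Z)>\tau(M)/(2s)$, do the following. Among the centers with $|C_a|\le4\tau(M)/\tau(Z)$, choose one minimizing $TV(g_a)/\tau_a$. Test $g_a$ and delete $a$ from $Z$.

Thinning adapts the reverse greedy algorithm for $k$-median analyzed in [12]. Step (1) is related to spreading metrics [13] and to the small-set flows of [6]. The constraints in Eq. (5) are products in the style of Sherali and Adams [14].

## 4 Analysis

All proofs are in the Appendix. The first result needs no assumption on the graph.

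**Theorem 1.** *Let $m\ge1$ and $C_0\,m\lceil\log2m\rceil\le t\le n/2$. The algorithm runs in deterministic polynomial time and returns a set $X$ with*

$$m\le|X|\le n-m,\qquad Cut(X)\le J(t).$$

*In particular, if $[m,t]$ is a flat spot, then $X$ is an exact minimizer for threshold $m$.*

For any $t\le n/2$, we therefore obtain a cut of value at most $J(t)$ with both sides $\Omega(t/\log 2t)$. When $t<C_0$, a global minimum cut does this. The size loss is independent of $n$ and of the weights.

Next we turn to lower bounds. ETH asserts that 3-SAT needs time exponential in the size of the formula. Gap-ETH asserts the same for distinguishing satisfiable formulas from those in which some fixed fraction of the clauses must fail.

For a function $\kappa=\kappa(n)\ge2$, define the problem $\mathrm{GAP}(\kappa)$ as follows. Given an unweighted simple graph with $n$ even, and an integer $c_0$, distinguish

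$$J(n/2)<c_0\qquad\text{from}\qquad J(\lceil n/\kappa\rceil)=J(n/2)=c_0 .$$

Theorem 1 solves this problem when $\kappa$ is a large enough constant times $\log n$.

**Theorem 2.**

*(a) Under ETH, there is a constant $a$ such that $\mathrm{GAP}(\kappa)$ has no polynomial-time algorithm for $\kappa=\max\{2,\ \log n/(\log\log n)^a\}$.*

*(b) Under Gap-ETH, the same holds for every polynomial-time computable $\kappa=o(\log n)$.*

For these $\kappa$, no polynomial-time algorithm can always find a cut of value at most the minimum bisection with both sides at least $n/\kappa$. Nor can any efficiently computable lower bound on $J(n/2)$, valid on all graphs, be exact whenever $[\lceil n/\kappa\rceil,n/2]$ is a flat spot.

Theorem 2 leaves open an algorithm that is correct on flat spots and behaves arbitrarily elsewhere. We exclude this under an average-case assumption.

**Assumption PDS.** Let $k=\lfloor N_0^{1/4}\rfloor$. No polynomial-time algorithm distinguishes, with probability $1-o(1)$, between the random graph $G(N_0,N_0^{-1/2})$ and the same graph with the pairs inside a random $k$-set redrawn with edge probability $k^{-2/3}$.

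This is a case of the planted dense subgraph conjecture, with parameters below the log-density threshold of [15].

**Theorem 3.** *Under Assumption PDS, there is $\epsilon>0$ such that no polynomial-time algorithm computes $J(n/2)$ on all unweighted graphs satisfying $J(\lceil n/(\epsilon\log n)\rceil)=J(n/2)$.*

## 5 Applications and Comments

### 5.1 Small Cluster Detection

Suppose $(S,\bar S)$ is the unique cheapest partition once sides with fewer than $m$ nodes are excluded. If both sides have at least $C_0m\lceil\log2m\rceil$ nodes, then Theorem 1 recovers this partition with no misclassified node. The smaller side may be a vanishing fraction of the data, and a balanced cut may cost just one unit more. By comparison, RatioCut prefers a side of relative size $y$ to a bisection only when the ratio of their cut values is below $4y(1-y)$ [1]. The guarantee holds for every graph construction, including $k$-NN and rank-modulated degree graphs.

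### 5.2 Comments on the Method

**Cut Value versus Size:** For bisection, a loss of $O(\sqrt{\log n})$ in value and $O(1)$ in size is achievable [5]. Theorem 2 shows that, under ETH, the loss in value cannot be exchanged for a comparable loss in size.

**Limitations:** The constant $C_0$ has not been optimized, and the algorithm solves many large linear programs. It is a complexity result, and we report no experiments. We treat two-way partitions only. Our hard instances are general graphs, so the lower bounds say nothing about graphs sampled from a regular density.

## 6 Conclusions

On every graph, the optimal value of a size-constrained cut can be matched in polynomial time after a logarithmic relaxation of the size threshold. Flat spots of sufficiently large logarithmic width therefore make the problem of [1,2] exactly solvable. The order of the relaxation is optimal under Gap-ETH, and the order of the width is optimal under Assumption PDS. We leave open whether a similar guarantee holds for three or more clusters.

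## Appendix: Proofs of Theorems

The proofs use Lemmas 1–4, which are stated and proved afterwards.

**Proof of Theorem 1:** Fix $c$. By Sec. 3.1, every returned set is sizable and has cut value below $c$. We show that a pass in which no test fires must end in Step (2), with a correct report.

*Part 1: if no test in Step (1) fires and $J(t)<c$, then some system in Step (2) is feasible.*

The function $r$ is 1-Lipschitz for $\rho^*$, and $\tau_a=r(a)/2$. Hence

$$f_0(v)-f_a(v)\le\tfrac12\big(r(a)-\rho^*(a,v)\big).$$

It follows that $\phi_a\le\tau_a$. It also follows that $\phi_a(v)>0$ implies $\rho^*(a,v)<r(a)$, which holds for fewer than $p$ nodes $v\in M$. When $\phi_a(v)>0$ we have $r(a)\le r(v)+\rho^*(a,v)\le\frac32r(v)$, so $\tau_a\le2\tau_v$. Moreover $|M|\ge p+m$.

All the functions $f_i$ are 1-Lipschitz for $\rho^*$. Lemma 2 with $d=\rho^*$ therefore gives $\sum_{a\in Z}TV(g_a)\le4c$ at every stage. By Lemma 3,

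$$\sum_{v\in M}r(v)=2\tau(M)\le1280\,p .$$

Spreading each row of $K$ uniformly over the $p$ nearest nodes under $\rho^*$ shows that the value of Eq. (2) is at most $1280p$.

Let $S$ attain $J(t)$. The pseudometric $|\mathbf 1_S(u)-\mathbf 1_S(v)|$ is admissible in Eq. (2). So $K^*$ gives total weight at most $1280p$ to the pairs separated by $S$.

Both $S\cap M$ and $\bar S\cap M$ have at least $t/2$ nodes. Some row indexed by $\bar S$ thus gives weight at most $2560p/t$ to $S$. Some set $A$ in the decomposition of that row then satisfies

$$|A\cap S|\le 2560\,p^2/t\le q/2 .$$

Likewise some $B\in\mathcal L$ has $|B\setminus S|\le q/2$. For this pair, $x=\mathbf 1_S$ and $d(u,v)=x_u(1-x_v)$ satisfy Eqs. (3)–(6). Indeed, the left sides in Eq. (5) equal $x_u|A\cap S|$ and $(1-x_u)|B\setminus S|$, and the left side of Eq. (6) is the integer $Cut(S)<c$.

*Part 2: some test in Step (3) fires.*

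Suppose that none does. The function $x$ has $m$ values at most $\alpha$ and $m$ values at least $1-\alpha$. Lemma 1(a) gives $TV(x)\ge c(1-2\alpha)$, while Eqs. (4) and (6) give $TV(x)<c$. Therefore $\alpha>0$.

By Eq. (4), $d(u,v)+d(v,u)-|x_u-x_v|=2\min\{d(u,v),d(v,u)\}$. Summing over edges,

$$2\sum_{uv\in E}w(u,v)\min\{d(u,v),d(v,u)\}\le 2c\alpha. \tag{8}$$

Fix a stage of the thinning and let $F$ be $F_1$ or $F_2$. Then $0\le F\le\alpha/2$. By Eq. (3) and Lemma 2, the increment $\Delta=F(v)-F(u)$ lies in $[-d(v,u),\,d(u,v)]$. We claim that

$$|\Delta|+|x_v-x_u+\Delta|\le d(u,v)+d(v,u).$$

The left side is convex in $\Delta$, and by Eq. (4) equality holds at both endpoints of the interval. This proves the claim. Summing over edges gives

$$TV(F)+TV(x+F)\le c .$$

The tested function $x+F$ has $m$ values at most $3\alpha/2$ and $m$ values at least $1-\alpha$. Lemma 1(a) gives $TV(x+F)\ge c(1-5\alpha/2)$, and so $TV(F)\le5c\alpha/2$. Combining this with Eq. (8) and Lemma 2,

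$$\sum_{a\in Z}TV(g_a)\le7c\alpha. \tag{9}$$

We check the remaining hypotheses of Lemma 3. Every $\tau_a$ equals $\alpha/2$, and $\phi_a\le\alpha/2$. If $a\in M$ and $\phi_a(v)>0$, then $d(a,v)<\alpha/2\le x_a/2$. Each such $v\in A$ contributes more than $x_a/2$ to the first sum in Eq. (5), taken with $u=a$. All terms of that sum are nonnegative by Eq. (4), so there are at most $q$ such nodes. Finally, fewer than $m$ nodes have $x_v<\alpha$, so $|M|\ge p-m\ge2299q$.

Lemma 3 and Eq. (9) now give $|M|\alpha/2\le160q\cdot7\alpha$. Since $\alpha>0$, this says $|M|\le2240q$, a contradiction.

*Part 3: binary search and running time.*

Maintain half-integers $c_-<c_+$ such that $J(t)>c_-$ and a sizable set of cut value below $c_+$ is known. Start with $c_-=-\frac12$ and $c_+=w(E)+\frac12$. Steps (1)–(3) at an intermediate budget update one of the two. When $c_+=c_-+1$, integrality shows that the known set has cut value at most $J(t)$.

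Eq. (2) is a bilinear game on two polytopes with polynomial-size descriptions, so linear programming finds a saddle point. The rows of $K$ range over a polytope whose vertices are the uniform distributions on $p$-subsets. The decomposition in Step (1) is thus an instance of the constructive Carathéodory theorem. Each pass then solves at most $n^4$ linear systems and performs $O(n)$ tests, all on rationals of polynomial length. There are at most $m$ passes per budget. ∎

**Proof of Theorem 2:** We use the following theorem of Manurangsi [16]. Given a graph $H$ on $N_0$ nodes and an integer $k\le N_0$, consider distinguishing between two cases:

- $H$ contains a $k$-clique;
- every $k$-set spans at most $\delta\binom k2$ edges.

Under ETH, this has no polynomial-time algorithm for $\delta=N_0^{-1/(\log\log N_0)^{a'}}$, where $a'$ is an absolute constant. Under Gap-ETH, it has none for any $\delta=N_0^{-o(1)}$.

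Take $a=a'+1$. We may assume that $k\ge3$ and that $N_0$ is large. Let $\kappa^*$ be the maximum of $\lceil\kappa(n)\rceil$ over $N_0\le n\le N_0^{a_0}$, with $a_0$ from Lemma 4. Put

$$L=\max\{\lceil\log^5N_0\rceil,\ 2^{96\kappa^*}\}.$$

In case (a), $3L\le N_0^{1/(\log\log N_0)^{a'}}$. In case (b), $3L=N_0^{o(1)}$. In both cases the problem above is hard with $\delta=1/(3L)$.

Apply Lemma 4 with $\lambda=k-2$. Its threshold satisfies $m\le n/\kappa(n)$. A $k$-clique has $\psi=-k$, so in the first case $J(n/2)<c_0$.

In the second case, let $|X|\le kL$. If $|X|<k$, then $2e(X)\le(k-2)|X|$ trivially. If $|X|\ge k$, averaging over the $k$-subsets of $X$ gives

$$2e(X)\le|X|^2/(3L)\le k|X|/3\le(k-2)|X| .$$

Thus $\gamma(kL)=\gamma(k)=0$, and $J$ equals $c_0$ throughout $[m,n/2]$. An algorithm for $\mathrm{GAP}(\kappa)$ would therefore distinguish the two cases. ∎

**Proof of Theorem 3:** Apply Lemma 4 to the random graph with $L=\lfloor N_0^{1/8}\rfloor$ and $\lambda=\lceil\log^2N_0\rceil$. Then $m\le n/(\epsilon\log n)$ for an absolute constant $\epsilon>0$. Let $P$ be the planted set, with $P=\emptyset$ in the unplanted model.

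Fix a set $X'$ disjoint from $P$, of size $j$ with $1\le j\le kL$. The number of edges inside $X'\cup P$ that meet $X'$ is binomial, with mean at most $j(kL+k)N_0^{-1/2}\le j$. By Chernoff's bound it exceeds $\lambda j/2$ with probability at most $2^{-\lambda j/2}$.

Since $\sum_{j\ge1}N_0^j2^{-\lambda j/2}=o(1)$, with probability $1-o(1)$ we have $\psi(X)\ge\psi(X\cap P)$ for all $|X|\le kL$. Then $\gamma(kL)=\gamma(k)$, and

$$J(m)=J(n/2)=c_0+\gamma(k).$$

So the flatness promise holds in both models. In the unplanted model $\gamma(k)=0$. In the planted model $2e(P)=(1+o(1))k^{4/3}>\lambda k$ with probability $1-o(1)$, so $\gamma(k)<0$. Computing $J(n/2)$ distinguishes the models. ∎

**Lemma 1.** *Suppose that the test of $F$ does not fire.*

*(a) If $F$ has $m$ values at most $r_0$ and $m$ values at least $r_1$, then $TV(F)\ge c(r_1-r_0)$.*

*(b) Let $M\subseteq V\setminus U$. If $F\ge0$ vanishes on at least $m$ nodes and is positive on at most $y$ nodes of $M$, then $\sum_{v\in M}F(v)\le(y+2m)\,TV(F)/c$.*

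*Proof.* For (a), every level set with $r_0\le r<r_1$ is sizable, so its cut value is at least $c$. Apply Eq. (1).

For (b), let $X=\{F>r\}$ with $r\ge0$. If $|X|\ge m$, then $X$ is sizable, and $|X\cap M|\le y\le y\,Cut(X)/c$. If $|X|<m$, then $|X\cap M|\le|X\setminus U|\le2m\,Cut(X)/c$. Integrate over $r$. ∎

**Lemma 2.** *Let $d\ge0$, and suppose that $f_i(v)-f_i(u)\le d(u,v)$ for all $u,v\in V$ and $i\in Z\cup\{0\}$. Then $F_1$ and $F_2$ satisfy the same inequality, and*

$$\sum_{a\in Z}TV(g_a)\le TV(F_1)+TV(F_2)+2\sum_{uv\in E}w(u,v)\min\{d(u,v),d(v,u)\}.$$

*Proof.* Order statistics are monotone and commute with adding a constant, which gives the first claim.

Define $g_0$ by the same formula as the other margins. At any node, a minimizing index has margin $F_2-F_1$ and all other margins vanish. Fix $u,v$, choose minimizing indices $i$ at $u$ and $j$ at $v$, and let $\Sigma=\sum_{l\in Z\cup\{0\}}|g_l(u)-g_l(v)|$.

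If $i=j$, then $\Sigma\le|F_1(u)-F_1(v)|+|F_2(u)-F_2(v)|$. If $i\ne j$, then

$$\begin{aligned}\Sigma&=(F_2-F_1)(u)+(F_2-F_1)(v)\\&=[F_1(u)-F_1(v)]+[F_2(u)-F_2(v)]+2[F_2(v)-F_1(u)].\end{aligned}$$

The last bracket is at most $d(u,v)$, because $F_2(v)\le f_i(v)\le F_1(u)+d(u,v)$. Exchanging $u$ and $v$ gives the corresponding bound with $d(v,u)$. Take the smaller bound and sum over the edges. ∎

**Lemma 3.** *Let $s\ge q$ and $|M|\ge s+m$. Suppose that each $\phi_a$ is bounded by $\tau_a$ and is positive on at most $s$ nodes $v\in M$, each of which has $\tau_a\le2\tau_v$. Then thinning is well defined. If no test fires and $\sum_{a\in Z}TV(g_a)\le W$ at every stage, then*

$$\tau(M)\le160\,sW/c .$$

*Proof.* Let $Y=\tau(M)$, which we may assume positive. Consider the potential

$$\Pi(Z)=\sum_{v\in M}\max_{a\in Z}\phi_a(v),\qquad\Pi(\emptyset)=0 .$$

Initially $\Pi\ge Y$. When thinning stops, $\Pi\le s\,\tau(Z)\le Y/2$. Deleting $a$ lowers $\Pi$ by exactly $\sum_{v\in M}g_a(v)$.

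At a given stage put $\xi=Y/\tau(Z)$, so that $1\le\xi<2s$. The cells are disjoint and $g_a\le\phi_a$. Hence

$$\sum_{a\in Z}\tau_a|C_a|\le2\sum_{a\in Z}\tau(C_a)\le2Y .$$

The centers with $|C_a|\le4\xi$ therefore carry at least half of $\tau(Z)$. In particular one exists, and the chosen center has $TV(g_a)\le2W\tau_a/\tau(Z)$. Its margin vanishes on at least $|M|-s\ge m$ nodes. By Lemma 1(b), the deletion lowers $\Pi$ by at most

$$(4\xi+2m)\,\frac{2W}{c}\,\frac{\tau_a}{\tau(Z)} .$$

Group the deletions by the integer $j\ge0$ with $2^{-j}s\le\xi<2^{1-j}s$. At most $\log4s$ groups are nonempty. In group $j$, the deleted weights total at most $2^jY/s$, and $\tau(Z)$ exceeds half of this before each deletion. So the ratios $\tau_a/\tau(Z)$ sum to at most 2 in each group, and

$$\frac Y2\le\frac{4W}c\big(16s+2m\log4s\big).$$

It remains to show $m\log4s\le2s$. With $l=\lceil\log2m\rceil$ we have $\log4q\le1+l+\log l\le2l$, which is the claim for $s=q$. It extends to $s\ge q$ because $s/\log4s$ is increasing. ∎

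For the last lemma, let $e(X)$ count the edges of a graph $H$ inside $X$, and define

$$\psi(X)=\lambda|X|-2e(X),\qquad\gamma(j)=\min_{|X|\le j}\psi(X)\le0 .$$

**Lemma 4.** *There is an absolute constant $a_0$ such that the following holds for large $N_0$. Let $H$ have $N_0$ nodes, and let $k,\lambda,L$ be integers with $1\le k,\lambda\le N_0$ and $\log^5N_0\le L\le N_0$. In polynomial time one can construct an unweighted simple graph on an even number $n\in[N_0,N_0^{a_0}]$ of nodes, and integers $c_0$ and $m\le96n/\log L$, such that*

$$c_0+\gamma(kL)\le J(m)\le J(n/2)\le c_0+\gamma(k).$$

*Proof.* We attach Goldberg's network for dense subgraphs [17] to a chain of expanders. The minimum cuts between the two ends of the chain are closed sets, as in [18].

*Parameters.* Let $N$ be the least power of 4 with $N\ge N_0^2$. Pad $H$ to $N$ nodes with isolated nodes, which leaves $\gamma$ unchanged. Put $b=\log N$ and $h=\lfloor\frac18\log L\rfloor$. Let $D$ be the largest power of 4 with $kD8^h\le N$. For large $N_0$ we have $h8^h\le\sqrt L$ and $4b^2\le\sqrt L$, so

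$$D\ge4,\qquad D>N/(4k8^h),\qquad 4b^2h8^h\le L. \tag{10}$$

We use two explicit regular multigraphs on $N$ nodes. The bounds below are on the absolute values of their nontrivial normalized eigenvalues.

- A Cayley graph of $\mathbb F_2^b$ with degree $D$ and bound $b/\sqrt D$, given by the powering construction of small-bias sets [19].
- The Margulis–Gabber–Galil graph, with degree 8 and bound $5\sqrt2/8<0.9$ [20, Thm. 8.2].

*Construction.* Take layers $V_0,\dots,V_h$ of $N$ nodes each, with $V_0=V(H)$, and two further nodes $z$ and $\sigma$. Let $R=2|E(H)|+1$. The *heavy* edges are as follows.

- Join $z$ to all of $V_0$, and $\sigma$ to all of $V_h$, with weight $8DR$ per edge.
- Join $V_0$ to $V_1$ according to the Cayley graph, with weight $8R$ per edge.
- For $1\le i<h$, join $V_i$ to $V_{i+1}$ according to the degree-8 graph, with weight $DR$ per edge.

Each level has total weight $\Lambda=8DNR$. When oriented from $\sigma$ toward $z$, the heavy weights form a flow of value $\Lambda$.

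The *light* edges are the edges of $H$ with weight 1 and, for each $v\in V_0$, an edge to $\sigma$ of weight $\deg_H(v)$ and an edge to $z$ of weight $\lambda$. Set $c_0=\Lambda+2|E(H)|$.

Finally, extend $\sigma$ to a path on $(h+1)N+1$ nodes whose edges have weight $c_0$, and add $2N$ isolated nodes. There are now $n=2(h+2)N+2$ nodes. Put $m=24N$, so that $n/m\ge(h+2)/12\ge(\log L)/96$.

Suppose $S$ contains the path but not $z$. The light edges contribute $2|E(H)|+\psi(S\cap V_0)$ to its cut, and flow conservation gives

$$Cut(S)=c_0+\psi(S\cap V_0)+2\cdot(\text{heavy weight oriented into }S). \tag{11}$$

The last term vanishes exactly when $S$ is *closed*, meaning that for each $i<h$ it contains all neighbors in $V_{i+1}$ of $S\cap V_i$.

*Upper bound.* Let $X\subseteq V_0$ attain $\gamma(k)$. Its closure has at most $k(1+D+8D+\dots+8^{h-1}D)\le kD8^h\le N$ nodes. The union of this closure and the path can be completed to a bisection using isolated nodes. By Eq. (11) its cut value is $c_0+\gamma(k)$.

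*Lower bound.* Let $S$ have both sides at least $m$, and assume $\sigma\in S$. Since $\gamma\le0$, we may assume $Cut(S)<c_0$. Then $S$ contains the path, so $\bar S$ contains at least $22N$ nodes from the layers and $z$. The heavy part of the cut is a multiple of $R$ below $\Lambda+R$, so it is at most $\Lambda$. Write $y_i=|V_i\setminus S|/N$.

Suppose first that $z\in S$, and set $y_{-1}=y_{h+1}=0$. The level between $i$ and $i+1$ contributes at least $\Lambda|y_i-y_{i+1}|$ to the cut. Summing over the levels shows that every $y_i\le\frac12$.

For $1\le i<h$, write $y=y_i$ and $y'=y_{i+1}$. By the eigenvalue bound, the fraction of this level that is cut is at least

$$y+y'-2yy'-1.8\sqrt{y(1-y)y'(1-y')}\ \ge\ \frac{y(1-y)+y'(1-y')}{10}\ \ge\ \frac{y+y'}{20}.$$

These fractions sum to at most 1, so $\sum_{i=1}^hy_i\le20$. Then $\bar S$ has at most $21N$ nodes in the layers, a contradiction.

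Hence $z\notin S$. Since the heavy part of the cut is at most $\Lambda$, the set $S$ is closed. Regularity gives $y_1\ge y_2\ge\dots\ge y_h$. Let $X=S\cap V_0$. No edge joins $X$ to $V_1\setminus S$, so the expander mixing lemma and Eq. (10) give

$$|X|\,y_1\le b^2N/D\le4b^2k8^h\le kL/h .$$

If $|X|>kL$, then $y_1\le1/h$, and $\bar S$ has at most $2N+1$ nodes from the layers and $z$. This is again a contradiction. Thus $|X|\le kL$, and Eq. (11) gives $Cut(S)\ge c_0+\gamma(kL)$.

*Removing weights.* After parallel edges are merged, every weight is at most $c_0$, and $c_0\le N_0^{O(1)}$. Replace each node by a clique on $c_0+2$ nodes, and each edge of weight $j$ by $j$ distinct edges between the two cliques. A cut of value at most $c_0$ splits no clique. Such cuts therefore correspond to cuts of the weighted graph, with equal values and with all sizes multiplied by $c_0+2$. Scaling $m$ by the same factor completes the proof. ∎

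## References

1. J. Qian, V. Saligrama, M. Zhao. Graph-based learning with unbalanced clusters. arXiv:1205.1496, 2012.
2. C. Aksoylar, J. Qian, V. Saligrama. Clustering and community detection with imbalanced clusters. arXiv:1608.07605, 2016.
3. H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. STOC 2008.
4. T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. J. ACM 46, 1999.
5. S. Arora, S. Rao, U. Vazirani. Expander flows, geometric embeddings and graph partitioning. J. ACM 56, 2009.
6. S. Arora, R. Ge, A. K. Sinop. Towards a better approximation for sparsest cut? FOCS 2013.
7. K. Deguchi, K. Kawarabayashi, H. Mori. EPTAS for hard graph cut problems for dense graphs. arXiv:2605.07265, 2026.
8. K. Fox, P. Klein, S. Mozes. A polynomial-time bicriteria approximation scheme for planar bisection. STOC 2015.
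9. U. Feige, M. Mahdian. Finding small balanced separators. STOC 2006.
10. D. Lokshtanov, S. Saurabh, V. Surianarayanan. A parameterized approximation scheme for min $k$-cut. FOCS 2020.
11. OpenAI. Constant-factor hardness of uniform sparsest cut. Preprint, github.com/openai/math, 2026.
12. M. Chrobak, C. Kenyon, N. Young. The reverse greedy algorithm for the metric $k$-median problem. Inf. Process. Lett. 97, 2006.
13. G. Even, J. Naor, S. Rao, B. Schieber. Fast approximate graph partitioning algorithms. SIAM J. Comput. 28, 1999.
14. H. Sherali, W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM J. Discrete Math. 3, 1990.
15. A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige, A. Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. STOC 2010.
16. P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. STOC 2017.
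17. A. Goldberg. Finding a maximum density subgraph. Technical report, UC Berkeley, 1984.
18. J.-C. Picard, M. Queyranne. On the structure of all minimum cuts in a network and applications. Math. Programming Study 13, 1980.
19. N. Alon, O. Goldreich, J. Håstad, R. Peralta. Simple constructions of almost $k$-wise independent random variables. Random Structures & Algorithms 3, 1992.
20. S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. Bull. Amer. Math. Soc. 43, 2006.
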